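# Learning Strongly Convex Losses from Gradients in Banach Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

For Lipschitz losses that are strongly convex in the Euclidean norm, gradient methods have regret $O(\log T)$ and optimization error $O(1/T)$. A learner who sees each loss in full has logarithmic regret in every norm. For gradient methods in other norms, the known fast rates carry a factor that can grow polynomially with the dimension. This paper determines what can be achieved without that factor.

We show that mirror descent attains regret $O(T^{1/3})$ and error $O(T^{-2/3})$ in every Banach space. Both rates are optimal up to an absolute constant, even for randomized methods facing one fixed loss with exact subgradients. In $\ell_p$ with $p>2$, the optimal error is of order $T^{-2/\min\{p,3\}}$ and the optimal regret is $T$ times larger. Hence logarithmic regret cannot be obtained from gradient feedback in any of these spaces.

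## 1 Introduction

In statistical learning, we choose a predictor $x$ from a convex subset $K$ of a normed space so as to minimize a risk
$$f(x)=\mathbb E_z\,\ell(x;z).$$
In the online version, we choose $x_1,\dots,x_T\in K$ against losses $f_1,\dots,f_T$ and compete with the best fixed predictor. A standard condition for fast rates is that the losses are $G$-Lipschitz and $\mu$-strongly convex with respect to the norm.

For a learner with full access to the losses, the norm plays no role. Following the leader has regret $O(\frac{G^2}{\mu}\log T)$ in every norm (Kakade and Shalev-Shwartz, 2008; McMahan, 2017). Empirical risk minimization on $m$ samples has expected excess risk $O(\frac{G^2}{\mu m})$, by a stability argument that also works in every norm (Shalev-Shwartz et al., 2009).

Large-scale methods see only values and subgradients at the points they visit. In Euclidean space this costs nothing (Hazan et al., 2007; Hazan and Kale, 2014). For a general norm, Juditsky and Nesterov (2014) obtained error
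$$O\Big(\frac{G^2}{\mu}\cdot\frac{\Gamma}{T}\Big)\tag{1}$$
after $T$ queries, where $\Gamma$ is the range of a prox-function on the unit ball. In $\ell_p^d$ with $p>2$, the factor $\Gamma$ is of order $d^{1-2/p}$. Their lower bound is Euclidean and does not contain $\Gamma$. This leaves a basic question: *what rate does strong convexity guarantee to a gradient method when the norm is arbitrary?*

To our knowledge, the best available dimension-free bounds were the Euclidean lower bound $1/T$ and the rate $1/\sqrt T$ from the usual analysis of mirror descent. We show that neither is tight. Our contributions are as follows.

1. **An upper bound in every norm.** Any fixed member of the loss class can serve as a mirror map. Its Bregman divergence grows at most linearly with distance, and this improves on $1/\sqrt T$.

   **Informal Theorem 1.** *In every Banach space, mirror descent with steps of order $t^{-2/3}$ has regret at most $4.5\,\frac{G^2}{\mu}T^{1/3}$.*

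2. **A matching lower bound.** We construct losses whose directions of low curvature are hidden from the learner.

   **Informal Theorem 2.** *Over norms with prox constant at most $\Gamma$, the optimal worst-case error of randomized gradient methods is of order $\frac{G^2}{\mu}\min\{\Gamma/T,\;T^{-2/3}\}$.*

   So (1) is optimal for $T\ge\Gamma^3$ and can be improved for $T\ll\Gamma^3$.

3. **Exact rates in $\ell_p$.** The table gives minimax rates in units of $G^2/\mu$, in the worst case over feasible sets.

| Norm | Error after $T$ queries | Regret from gradients | Regret with full information |
|---|---|---|---|
| Euclidean (known) | $\Theta(T^{-1})$ | $\Theta(\log T)$ | $O(\log T)$ |
| $\ell_p$, $2<p<3$ | $\Theta(T^{-2/p})$ | $\Theta(T^{1-2/p})$ | $O(\log T)$ |
| $\ell_p$, $3\le p\le\infty$ | $\Theta(T^{-2/3})$ | $\Theta(T^{1/3})$ | $O(\log T)$ |
| Worst norm | $\Theta(T^{-2/3})$ | $\Theta(T^{1/3})$ | $O(\log T)$ |

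### 1.1 Related Work

**Fast rates in non-Euclidean norms.** Logarithmic regret from gradients is known when the losses are strongly convex *relative to a known regularizer* (Shalev-Shwartz and Singer, 2007; Duchi et al., 2010). It is also known, up to further logarithms, in 2-uniformly convex spaces (Cutkosky and Orabona, 2018). In $\ell_p$ with $p>2$, restarting the method of Nemirovski and Yudin (1983) gives offline error $O(T^{-2/p})$. Our results show that this exponent is optimal exactly when $p\le3$.

**Convex functions and Banach geometry.** The existence of a well-behaved convex function constrains the underlying space (Borwein et al., 2009). Sridharan and Tewari (2010) relate full-information regret to martingale type, and Srebro et al. (2011) use this link to prove that mirror descent is nearly optimal for general convex losses. Our first algorithm is a proximal follow-the-regularized-leader scheme (McMahan, 2017), with decaying added curvature as in Bartlett et al. (2007). Our second recenters at averages of past iterates, as do Juditsky and Nesterov (2014), Hazan and Kale (2014), and Cutkosky and Orabona (2018).

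**Lower bounds.** The usual hard instances for strongly or uniformly convex problems add a fixed regularizer to a hidden convex function (Nemirovski and Yudin, 1983; Juditsky and Nesterov, 2014; Diakonikolas and Guzmán, 2024). A fixed strongly convex regularizer cannot give our result, because the learner could use it as a mirror map and obtain logarithmic regret. We do use two established devices: small offsets that reveal coordinates one at a time (Guzmán and Nemirovski, 2015), and random hiding of those coordinates (Woodworth and Srebro, 2016; Carmon et al., 2020). The norms $\max\{\|x\|_p,\beta\|x\|_2\}$ that appear below go back to Rosenthal (1970).

### 1.2 Roadmap

Section 2 sets up the problem and describes the algorithm. Section 3 states the main results and proves the upper bounds. Section 4 constructs the hard losses and proves the lower bounds. Three technical lemmas are proved in Appendix A.

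## 2 Preliminaries

*Notations.* $E$ is a real Banach space with norm $\|\cdot\|$, and $\|\cdot\|_*$ is the norm of $E^*$. The set $K\subseteq E$ is nonempty, closed and convex. We write $[n]=\{1,\dots,n\}$ and $y_+=\max\{y,0\}$. Positive constants $c,C$ may change from line to line, and are absolute unless stated otherwise.

### 2.1 Basic Definitions

**Definition 1 (Loss class).** The class $\mathcal F(K)=\mathcal F(K;G,\mu)$ consists of functions $f:K\to\mathbb R$, each equipped with a subgradient map $f':K\to E^*$, such that for all $x,u\in K$,
$$\|f'(x)\|_*\le G,\qquad f(u)\ge f(x)+\langle f'(x),u-x\rangle+\frac\mu2\|u-x\|^2.\tag{2}$$

Such a function is $G$-Lipschitz and $\mu$-strongly convex, and its existence forces $K$ to have diameter at most $2G/\mu$.

We use the following standard fact. If $H$ is continuous, bounded below and $\nu$-strongly convex on $K$, then minimizing sequences are Cauchy, so $H$ has a minimizer $x$. Moreover,
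$$H(u)\ge H(x)+\frac\nu2\|u-x\|^2\qquad\text{for all }u\in K.\tag{3}$$

**Definition 2 (Uniform convexity).** Let $q\ge2$ and $\kappa>0$. The space $E$ is *$(q,\kappa)$-uniformly convex* if for all $x,y\in E$,
$$\Big\|\frac{x+y}2\Big\|^q+\kappa\Big\|\frac{x-y}2\Big\|^q\le\frac{\|x\|^q+\|y\|^q}2.$$

For $1<p<\infty$, the spaces $\ell_p$ and $L_p$ and the Schatten class $S_p$ satisfy this with $q=\max\{p,2\}$ and $\kappa=\min\{1,p-1\}$ (Ball et al., 1994).

**Definition 3 (Prox constant).** For finite-dimensional $E$, let $\Gamma(E)$ be the infimum of $\max_{\|x\|\le1}\omega(x)$ over continuous functions $\omega\ge\omega(0)=0$ that are 1-strongly convex on the unit ball.

### 2.2 Problem Setup

Methods know $K$, $G$ and $\mu$. They may randomize, and their computation is unrestricted.

In *optimization*, a method makes $T$ adaptive queries $x\in K$ to an unknown $f\in\mathcal F(K)$, receives $(f(x),f'(x))$ for each, and outputs $\hat x\in K$. Its error is $\mathbb E f(\hat x)-\min_K f$. In the *stochastic* variant, it instead receives a conditionally unbiased estimate $g$ of $f'(x)$ with $\mathbb E\|g\|_*^2\le G^2$.

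In *online learning with gradient feedback*, it plays $x_t\in K$ and then receives $(f_t(x_t),f_t'(x_t))$, where $f_t\in\mathcal F(K)$. Its regret is $\mathbb E\sum_t f_t(x_t)-\min_{u\in K}\sum_t f_t(u)$.

Let $\mathrm{Err}_T(E)$ and $\mathrm{Reg}_T(E)$ be the minimax noise-free error and the minimax regret, each maximized over sets $K\subseteq E$ with $\mathcal F(K)\ne\emptyset$. Averaging the iterates of an online method on a constant sequence of losses gives
$$\mathrm{Reg}_T(E)\ge T\cdot\mathrm{Err}_T(E).\tag{4}$$
Both quantities are proportional to $G^2/\mu$. Indeed, replacing $f$ by $\alpha f(\cdot/s)$ on $sK$ changes $(G,\mu)$ to $(\alpha G/s,\alpha\mu/s^2)$ and multiplies errors by $\alpha$.

Our upper bounds control the quantity
$$\mathcal R_T(u)=\sum_{t=1}^T\Big(\langle g_t,x_t-u\rangle-\frac\mu2\|x_t-u\|^2\Big),$$
where $g_t$ is the feedback in round $t$. By (2), it bounds the regret against $u$. In the stochastic problem, the average iterate has error at most $\mathbb E\,\mathcal R_T(x^*)/T$, where $x^*$ minimizes $f$.

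### 2.3 Mirror Maps from the Loss Class

Fix any $\Phi\in\mathcal F(K)$. Such a function exists whenever the problem is nonvacuous, and it need not resemble the actual losses. Its Bregman divergence
$$D(u,x)=\Phi(u)-\Phi(x)-\langle\Phi'(x),u-x\rangle$$
is $\mu$-strongly convex in $u$ and satisfies
$$0\le D(u,x)\le2G\|u-x\|.\tag{5}$$

Let $\lambda_t=\frac12t^{-1/3}$ and $\Lambda_t=\sum_{s\le t}\lambda_s$. Starting from $\theta_0=0$ and any $x_1\in K$, the algorithm is
$$\theta_t=\theta_{t-1}+\lambda_t\Phi'(x_t)-g_t,\qquad x_{t+1}=\operatorname*{arg\,min}_{u\in K}\big\{\Lambda_t\Phi(u)-\langle\theta_t,u\rangle\big\}.\tag{6}$$
If $\Phi$ is differentiable and the iterates are interior, this is the mirror descent step $\Phi'(x_{t+1})=\Phi'(x_t)-g_t/\Lambda_t$.

## 3 Theoretical Results: Optimal Rates from Gradient Feedback

### 3.1 Convergence in an arbitrary Banach space

**Theorem 4 (Arbitrary norms).** *For every sequence $g_1,\dots,g_T\in E^*$ and every $u\in K$, algorithm (6) satisfies*
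$$\mathcal R_T(u)\le\frac1\mu\sum_{t=1}^T\Big(\|g_t\|_*^2+\frac{G^2}2\Big)t^{-2/3}.$$
*Hence its regret is at most $4.5\,\frac{G^2}\mu T^{1/3}$, and its error with exact or stochastic subgradients is at most $4.5\,\frac{G^2}\mu T^{-2/3}$.*

**Proof.** Put $H_0=0$ and
$$H_t(u)=\sum_{s\le t}\big(\langle g_s,u-x_s\rangle+\lambda_sD(u,x_s)\big).$$
By (6), $x_t$ minimizes $H_{t-1}$ on $K$. It also minimizes $D(\cdot,x_t)$, with value zero. So it minimizes the $\mu\Lambda_t$-strongly convex function $H_{t-1}+\lambda_tD(\cdot,x_t)$. By (3),
$$H_t(u)\ge\min_KH_{t-1}+\frac{\mu\Lambda_t}2\|u-x_t\|^2+\langle g_t,u-x_t\rangle\ge\min_KH_{t-1}-\frac{\|g_t\|_*^2}{2\mu\Lambda_t}.$$
Since $\Lambda_t\ge\frac12t^{2/3}$, induction gives $-H_T(u)\le\mu^{-1}\sum_t\|g_t\|_*^2\,t^{-2/3}$.

Next, (5) gives
$$\lambda_tD(u,x_t)-\frac\mu2\|u-x_t\|^2\le\max_{\delta\ge0}\Big(2\lambda_tG\delta-\frac\mu2\delta^2\Big)=\frac{G^2}{2\mu}t^{-2/3}.$$
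The first claim follows, because
$$\mathcal R_T(u)=-H_T(u)+\sum_t\Big(\lambda_tD(u,x_t)-\frac\mu2\|u-x_t\|^2\Big).$$
The others follow from $\sum_{t\le T}t^{-2/3}\le3T^{1/3}$. ∎

### 3.2 Faster convergence in uniformly convex spaces

When $q<3$, the squared norm is a better regularizer. Its guaranteed curvature decreases away from its center, as the next lemma quantifies. The proof is in Appendix A.1.

**Lemma 5.** *In a $(q,\kappa)$-uniformly convex space, if $\|x\|,\|y\|\le R$ with $R>0$, then*
$$\frac{\|x\|^2+\|y\|^2}2-\Big\|\frac{x+y}2\Big\|^2\ge\frac{2\kappa}{q^2\,2^q}\cdot\frac{\|x-y\|^q}{R^{q-2}}.$$

We compensate by increasing the regularizer in every round. Epoch $0$ consists of round 1, in which an arbitrary point is played. Epoch $j\ge1$ has $m=2^j$ rounds. Let $z$ be the average of the $m/2$ points played in the previous epoch. Numbering the rounds within the epoch by $s=1,\dots,m$, play
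$$x_s=\operatorname*{arg\,min}_{u\in K}H_s(u),\qquad H_s(u)=\sum_{i<s}\langle g_i,u-x_i\rangle+\frac{\mu(m+s-1)}{16}\|u-z\|^2.\tag{7}$$
The minimizer exists because uniformly convex spaces are reflexive.

**Theorem 6 (Uniformly convex norms).** *If $E$ is $(q,\kappa)$-uniformly convex, then algorithm (7) satisfies, for every $u\in K$,*
$$\mathcal R_T(u)\le\frac{C_{q,\kappa}}\mu\sum_{t=1}^T\|g_t\|_*^2\,t^{-2/q}.$$
*For $q>2$, its regret is therefore $O(\frac{G^2}\mu T^{1-2/q})$, and its error with exact or stochastic subgradients is $O(\frac{G^2}\mu T^{-2/q})$.*

**Proof.** Constants here depend on $q$ and $\kappa$. Fix a round $s$ in an epoch of length $m\ge2$, and a point $u\in K$. Write $\delta=\|u-x_s\|$, $\rho=\|u-z\|$ and $\gamma=\|g_s\|_*$. Minimality of $x_s$, and Lemma 5 applied to $u-z$ and $x_s-z$, give
$$H_s(u)-H_s(x_s)\ge H_s(u)+H_s(x_s)-2H_s\Big(\frac{u+x_s}2\Big)\ge\frac{c\mu m\,\delta^q}{(\rho+\delta)^{q-2}},$$
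where the last expression is read as zero if $\delta=0$. Therefore
$$\min_KH_s-H_{s+1}(u)\le\gamma\delta-\frac{c\mu m\,\delta^q}{(\rho+\delta)^{q-2}}-\frac{\mu\rho^2}{16}.\tag{8}$$

Suppose the right side is positive. Then $\rho^2<16\gamma\delta/\mu$ and $c\mu m\,\delta^{q-1}<\gamma(\rho+\delta)^{q-2}$.

- If $\delta\ge\rho$, the second inequality gives $\delta\le C\gamma/(\mu m)$.
- If $\delta<\rho$, the two together give $c\mu m\,\delta^{q-1}<\gamma(64\gamma\delta/\mu)^{(q-2)/2}$, so $\delta\le C(\gamma/\mu)m^{-2/q}$.

In all cases, the right side of (8) is at most $C\gamma^2m^{-2/q}/\mu$. Since $\min_KH_1=0$, summing shows that for every $s\le m$,
$$\sum_{i\le s}\langle g_i,x_i-u\rangle\le\frac{\mu m}8\|u-z\|^2+\frac{Cm^{-2/q}}\mu\sum_{i\le s}\|g_i\|_*^2.$$

By convexity, the first term on the right is at most $\frac\mu4\sum\|u-x_t\|^2$, summed over the previous epoch. These terms use at most half of each negative term in $\mathcal R_T(u)$. The other half of the negative term for the very first round bounds that round's contribution by $\|g_1\|_*^2/\mu$. Finally, global round $t$ lies in an epoch of length $m>t/2$. Summing over epochs proves the claim. ∎

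### 3.3 Lower bounds and exact rates

The following theorem is proved in Section 4.

**Theorem 7 (Lower bounds).** *Let $T\ge1$.*

*(a) For every $\Gamma\ge1$ there are $d=O(T^5)$ and $\beta\in(0,1]$ such that $E=(\mathbb R^d,\max\{\|x\|_\infty,\beta\|x\|_2\})$ has $\Gamma(E)\le\Gamma$ and*
$$\mathrm{Err}_T(E)\ge c\,\frac{G^2}\mu\min\Big\{\frac\Gamma T,\;T^{-2/3}\Big\}.$$

*(b) For $2<p<3$ there is $d=O(T^5)$ such that $\mathrm{Err}_T(\ell_p^d)\ge c_p\frac{G^2}\mu T^{-2/p}$.*

*(c) For $3\le p\le\infty$ there is a finite $d$ such that $\mathrm{Err}_T(\ell_p^d)\ge c\,\frac{G^2}\mu T^{-2/3}$.*

Lower bounds pass to larger spaces.

**Lemma 8.** *Let $E_0$ be finite-dimensional, and let $J:E_0\to E$ be linear with $\|x\|\le\|Jx\|\le\Delta\|x\|$. Then $\mathrm{Err}_T(E)\ge\Delta^{-2}\,\mathrm{Err}_T(E_0)$.*

**Proof.** By Hahn–Banach, fix a norm-preserving extension to $E$ of every functional on $JE_0$. For $f\in\mathcal F(K;G,\mu)$, equip $f\circ J^{-1}$ with the extensions of $f'(x)\circ J^{-1}$. This gives a member of $\mathcal F(JK;G,\mu/\Delta^2)$ whose oracle can be simulated with one query to $f$. The claim follows because $\mathrm{Err}_T$ is proportional to $G^2/\mu$. ∎

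**Corollary 9 (Exact rates).** *In units of $G^2/\mu$:*

1. *$\sup_E\mathrm{Err}_T(E)=\Theta(T^{-2/3})$ and $\sup_E\mathrm{Reg}_T(E)=\Theta(T^{1/3})$.*
2. *For $\Gamma\ge1$, the supremum of $\mathrm{Err}_T(E)$ over finite-dimensional spaces with $\Gamma(E)\le\Gamma$ is $\Theta(\min\{\Gamma/T,T^{-2/3}\})$.*
3. *Let $E$ be $\ell_p$, $L_p[0,1]$ or $S_p$, with $2<p\le\infty$. Then $\mathrm{Err}_T(E)=\Theta(T^{-2/\min\{p,3\}})$ and $\mathrm{Reg}_T(E)=\Theta(T^{1-2/\min\{p,3\}})$, with constants depending only on $p$.*

*The error rates in 1 and 3 also hold for stochastic subgradients.*

**Proof.** The lower bounds follow from Theorem 7, (4) and Lemma 8, since each space in 3 contains every $\ell_p^d$ isometrically. The proof of Theorem 7 uses exact subgradients, which are a special case of stochastic ones.

The upper bounds in 1 and 3 are Theorems 4 and 6. For 2, combine Theorem 4 with Theorem 1 of Juditsky and Nesterov (2014), which states that $O(\Gamma(E)G^2/(\mu\varepsilon))$ queries suffice for error $\varepsilon$. ∎

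**Remark 10 (Samples versus gradients).** Consider a learning problem in which every sample gives the same hard loss. By Theorem 7, a method that guarantees the excess risk $O(\frac{G^2}{\mu m})$ of empirical risk minimization in every norm needs at least of order $m^{3/2}$ gradient evaluations. A constant number of passes over the data is therefore not enough.

**Remark 11 (Scope).** These rates count oracle calls and are worst-case over feasible sets. The hard set is a product of simplices in Theorem 7(a) and (b). In (c), our construction has dimension at least exponential in $T$. We do not determine the smallest dimension in which each bound holds.

## 4 Construction of Losses with Hidden Curvature

The hard loss depends on $n$ hidden coordinates. It has constant Euclidean curvature on all other coordinates, but is much flatter along the all-ones vector on the hidden ones. We obtain this flatness from a sum of variances over dyadic blocks.

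The gradient of a variance would reveal its whole block through the block mean. We therefore add a convex correction that cancels the mean until the learner has found the whole block.

**Parameters.** Let $n=2^L$ satisfy $T<n\le2T$. Fix $r\in(2,6]$ and $W\in[n^{2/r},n]$, to be chosen at the end. Put
$$\sigma=\frac1{12n},\qquad\tau=\frac\sigma{8n}=\frac1{96n^2}.$$
For $k\in[L]$, let $\mathcal D_k$ be the partition of $[n]$ into consecutive blocks of size $2^k$. For a block $I$ and $a\in\mathbb R^n$, write
$$\bar a_I=\frac1{|I|}\sum_{i\in I}a_i,\qquad V_I(a)=\frac1{|I|}\sum_{i\in I}a_i^2-\bar a_I^2,\qquad\operatorname{osc}_I(a)=\max_{i\in I}a_i-\min_{i\in I}a_i.$$
For $t\in[n]$, define the open set
$$U_t=\{a\in\mathbb R^n:\ |a_i|<\tau\text{ for all }i\ge t\}.$$

**Correction on a block.** Define
$$Z_I(a)=\max_{i,j\in I}\big\{a_i-2a_j-6\tau\max\{i,j\}\big\},$$
$$h_I(a)=\min_{y\ge0}\Big\{(\bar a_I-y)^2+2\sigma y+\big(Z_I(a)+y\big)_+^2\Big\}.\tag{9}$$
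The expression in braces in (9) is jointly convex in $(a,y)$. So $h_I$ is convex. It is also nonnegative and depends only on the coordinates in $I$. The next lemma is proved in Appendix A.2.

**Lemma 12.** *For every block $I$:*

1. *On $U_t$, the function $h_I(a)-\bar a_I^2$ depends only on $a_1,\dots,a_t$.*
2. *If $t\in I$ and $a\in U_t$, then $h_I(a)\ge(\max_{i\in I}a_i-\sigma)_+^2$.*
3. *If $a\in[0,1]^n$, then $h_I(a)\le2\operatorname{osc}_I(a)^2+2\sigma$. Every subgradient of $V_I+h_I$ at such an $a$ is supported in $I$ and has $\ell_1$ norm at most $14(\operatorname{osc}_I(a)+\sqrt\sigma)\le28$.*

**The function on the hidden coordinates.** Let $w_k=2^{2k/r}$ for $k<L$, and let $w_L=W$. Define
$$Q(a)=\sum_{k=1}^Lw_k\sum_{I\in\mathcal D_k}V_I(a)+\frac W{4n}\|a\|_2^2,$$
$$\varphi(a)=Q(a)+\sum_{k=1}^Lw_k\sum_{I\in\mathcal D_k}h_I(a)-Wa_1.$$
Although $Q(\mathbf 1)=W/4$ can be much smaller than $n$, the form $Q$ controls the $\ell_r$ norm. This is proved in Appendix A.3.

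**Lemma 13.** *For all $a\in\mathbb R^n$, $\|a\|_r^2\le100\,Q(a)$.*

Expanding the variances gives $\varphi(a)=A\|a\|_2^2+\psi(a)$, where
$$A=\sum_{k=1}^L\frac{w_k}{2^k}+\frac W{4n},\qquad\psi(a)=\sum_{k=1}^Lw_k\sum_{I\in\mathcal D_k}\big(h_I(a)-\bar a_I^2\big)-Wa_1.$$
Since $w_1\ge1$, $r>2$ and $W\le n$, we have $\frac12\le A\le C_r$. By Lemma 12(1),
$$\psi(a)=\psi(a_1,\dots,a_t,0,\dots,0)\qquad\text{for }a\in U_t.\tag{10}$$

There are fewer than $n$ blocks, each of weight at most $W$. So Lemma 12(3) gives
$$\varphi(\mathbf 1)\le W\Big(2\sigma n-\frac34\Big).$$
For $a\in U_n$, Lemma 12(2) with $I=[n]$ gives
$$\varphi(a)\ge W\big((a_1-\sigma)_+^2-a_1\big)\ge-W\Big(\frac14+\sigma\Big).$$
Since $2\sigma n+\sigma\le\frac14$, we conclude that
$$\varphi(a)-\varphi(\mathbf 1)\ge W/4\qquad\text{for }a\in U_n.\tag{11}$$

**Feasible sets.** Let $M=192n^4$. The coordinates of $\mathbb R^d$ are divided into $n$ layers. A *path* $b=(b_1,\dots,b_n)$ picks one coordinate in each layer. We use two families of paths.

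- *Product family.* Each layer has $M$ coordinates and every path is allowed. Here $d=nM=O(T^5)$.
- *Tree family.* Layer $i$ consists of the vertices at depth $i$ of an $M$-ary tree. The allowed paths are its branches.

In either case, let $K$ be the convex hull of the indicator vectors $\mathbf 1_b$ of the allowed paths. Every $x\in K$ is nonnegative and has total mass one in each layer. In particular,
$$\|x\|_s\le n^{1/s}\qquad\text{for all }s\ge1.\tag{12}$$

Write $x_b=(x_{b_1},\dots,x_{b_n})$, and let $x_{-b}$ denote the remaining coordinates. In the tree family, $x_b$ is nonincreasing for every $x\in K$, because this holds at every vertex of $K$.

**The losses.** For each allowed path $b$, define a convex function on $\mathbb R^d$ by
$$f_b(x)=A\|x\|_2^2+\psi(x_b)=\varphi(x_b)+A\|x_{-b}\|_2^2.$$
Let $f_b'(x)$ be its subgradient of smallest Euclidean norm.

**Lemma 14.** *For every randomized method making $T$ queries in $K$, there is a path $b$ for which the expected error on $f_b$ is at least $W/8$.*

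**Proof.** Draw $b$ uniformly from the allowed paths. By conditioning on its random seed, we may take the method to be deterministic. We may also assume that it makes exactly $n-1$ queries, and that it produces points of $K$ whatever answers it receives. Call its output the $n$-th point.

Define
$$f_b^t(x)=A\|x\|_2^2+\psi(x_{b_1},\dots,x_{b_t},0,\dots,0).$$
This function depends only on $b_1,\dots,b_t$. It is convex, since it equals $\varphi(x_{b_1},\dots,x_{b_t},0,\dots,0)$ plus $A$ times the sum of squares of the other coordinates. By (10), it agrees with $f_b$ on the open set $\{x:x_b\in U_t\}$.

Consider the simulated run in which the $t$-th query is answered using $f_b^t$. Its $t$-th point $x^t$ is determined by $b_1,\dots,b_{t-1}$. Given these, each $b_i$ with $i\ge t$ takes any particular value with probability at most $1/M$. Each layer of $x^t$ has mass one, so $\mathbb E\,x^t_{b_i}\le1/M$. Markov's inequality and a union bound give
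$$\Pr\big[x^t_{b_i}\ge\tau\text{ for some }1\le t\le i\le n\big]\le\frac{n^2}{M\tau}=\frac12.$$

On the complementary event, $x_b^t\in U_t$ for every $t$. Then $f_b^t$ and $f_b$ agree near $x^t$, so they give the same answer there. By induction, the simulated run is the true run. Its output satisfies $x^n_b\in U_n$, and (11) gives $f_b(x^n)-f_b(\mathbf 1_b)\ge W/4$. Thus the error averaged over $b$ is at least $W/8$. ∎

The same proof applies to any oracle whose answer depends only on the loss near the query point.

**Strong convexity.** Let $Q_b(x)=Q(x_b)+A\|x_{-b}\|_2^2$. Since $f_b-Q_b$ is convex, every subgradient $\xi$ of $f_b$ at $x$ satisfies
$$f_b(u)\ge f_b(x)+\langle\xi,u-x\rangle+Q_b(u-x).$$
Put $\beta=\sqrt{W/n}\le1$. Lemma 13, the definition of $Q$ and $A\ge\frac12$ give
$$\|x\|_r^2\le\|x_b\|_r^2+\|x_{-b}\|_2^2\le100\,Q_b(x),\qquad\beta^2\|x\|_2^2\le4\,Q_b(x).$$
Hence $f_b$ satisfies the second inequality in (2) with $\mu=1/50$, for every norm with
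$$\|x\|\le\max\{\|x\|_r,\beta\|x\|_2\}.\tag{13}$$

**Subgradients.** By the sum rule, each subgradient of $f_b$ at $x\in K$ has the form
$$\xi=\xi_0+\sum_{k=1}^L\xi_k+2Ax_{-b}.$$
Here $\xi_0$ is the gradient of $\frac W{4n}\|x_b\|_2^2-Wx_{b_1}$, so $\|\xi_0\|_1\le2W$. For $k\ge1$, the vector $\xi_k$ is $w_k$ times a sum of subgradients of $V_I+h_I$ over the disjoint blocks $I\in\mathcal D_k$. Lemma 12(3) gives
$$\|\xi_k\|_s\le28\,w_k\,(n/2^k)^{1/s}\qquad\text{for all }s\ge1.\tag{14}$$
In the tree family, monotonicity gives $\sum_{I\in\mathcal D_k}\operatorname{osc}_I(x_b)\le1$. In that case we also have
$$\|\xi_k\|_1\le14\,w_k\big(1+n\sqrt\sigma/2^k\big).\tag{15}$$

**Proof of Theorem 7.** In each case we choose a norm satisfying (13) and show that $\|\xi\|_*\le CW$. Then $f_b\in\mathcal F(K;CW,1/50)$. Lemma 14 and rescaling give
$$\mathrm{Err}_T\ge c\,\frac{G^2}\mu\cdot\frac1W.\tag{16}$$

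*(a)* Use the product family, $r=6$, $W=\max\{n^{2/3},n/\Gamma\}$, and the norm $\max\{\|x\|_\infty,\beta\|x\|_2\}$. Its dual norm is at most $\min\{\|\cdot\|_1,\|\cdot\|_2/\beta\}$. By (12) and (14),
$$\|\xi_0+\xi_L\|_1\le30W,\qquad\Big\|\sum_{k=1}^{L-1}\xi_k+2Ax_{-b}\Big\|_2\le\Big(28\sum_{k\ge1}2^{-k/6}+2A\Big)\sqrt n.$$
Since $\sqrt n/\beta=n/\sqrt W\le W$, we get $\|\xi\|_*\le CW$. As $n\le2T$, (16) gives the stated bound.

The function $\frac12\|x\|_2^2$ is 1-strongly convex for this norm. On the unit ball it is at most $\frac1{2\beta^2}=\frac n{2W}\le\Gamma$. So $\Gamma(E)\le\Gamma$.

*(b)* Use the product family, $r=p$, $W=n^{2/p}$, and the $\ell_p$ norm. Constants now depend on $p$. Let $p'$ be the conjugate exponent. Since $3/p>1$, (14) gives
$$\sum_{k=1}^L\|\xi_k\|_{p'}\le28\,n^{1-1/p}\sum_{k=1}^L2^{k(3/p-1)}\le C_p\,n^{2/p}.$$
Also $\|\xi_0\|_{p'}\le2W$, and $\|x_{-b}\|_{p'}\le n^{1-1/p}\le W$ by (12). So (16) applies.

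*(c)* Use the tree family, $r=3$, $W=n^{2/3}$, and the norm $\nu(x)=\max\{\|x\|_p,\beta\|x\|_2\}$. It satisfies (13) because $p\ge3$. Its dual norm is again at most $\min\{\|\cdot\|_1,\|\cdot\|_2/\beta\}$. By (15) and (12),
$$\sum_{k=0}^L\|\xi_k\|_1\le C\big(n^{2/3}+n\sqrt\sigma\big)\le CW,\qquad\|x_{-b}\|_2/\beta\le W.$$
So (16) holds for $(\mathbb R^d,\nu)$.

It remains to embed this space in $\ell_p$. By Dvoretzky's theorem (1961), for some finite $N$ there is a linear map $S:\mathbb R^d\to\ell_p^N$ with $\|x\|_2\le\|Sx\|_p\le2\|x\|_2$. The map $Jx=(x,\beta Sx)\in\ell_p^{d+N}$ satisfies $\nu(x)\le\|Jx\|_p\le3\nu(x)$. Lemma 8 completes the proof. ∎

## Appendix A. Technical Proofs

### A.1 Curvature of the squared norm: Proof of Lemma 5

Put
$$s=\frac{\|x\|+\|y\|}2,\qquad e=\frac{\|x\|-\|y\|}2,\qquad v=\Big\|\frac{x+y}2\Big\|\le s.$$
The left side of the lemma equals $e^2+(s^2-v^2)$, and both terms are nonnegative. Taylor's theorem and the mean value theorem give
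$$\frac{\|x\|^q+\|y\|^q}2-s^q\le\frac{q(q-1)}2R^{q-2}e^2,\qquad s^q-v^q\le\frac q2R^{q-2}(s^2-v^2).$$
By Definition 2, the sum of the two left sides is at least $\kappa2^{-q}\|x-y\|^q$. The sum of the right sides is at most $\frac{q^2}2R^{q-2}(e^2+s^2-v^2)$. ∎

### A.2 Correction on a block: Proof of Lemma 12

The objective in (9) is convex in $y$, and its derivative at $y=0$ is $2(\sigma+Z_I(a)_+-\bar a_I)$. Therefore
$$\bar a_I\le\sigma+Z_I(a)_+\quad\Longrightarrow\quad h_I(a)=\bar a_I^2+Z_I(a)_+^2.\tag{17}$$

*Parts 1 and 2.* Let $a\in U_t$. If $I$ lies entirely before $t$, there is nothing to prove.

If $I$ lies entirely after $t$, then $\bar a_I<\tau\le\sigma$ and $Z_I(a)<3\tau-6\tau<0$. By (17), $h_I(a)-\bar a_I^2=0$.

Now suppose $t\in I$. Taking $j=t$ in the definition of $Z_I$ gives
$$Z_I(a)\ge\max_{i\in I}a_i-2\tau-6\tau n\ge\max_{i\in I}a_i-\sigma.$$
So (17) applies, which proves part 2.

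For part 1, it remains to show that $Z_I(a)$ depends only on $a_1,\dots,a_t$. Take a pair $i,j\in I$ with $\max\{i,j\}>t$, and replace each index exceeding $t$ by $t$. This changes $a_i-2a_j$ by less than $6\tau$ and lowers the subtracted offset by at least $6\tau$. Hence the maximum can be restricted to pairs with $i,j\le t$.

*Part 3.* Let $a\in[0,1]^n$ and $o=\operatorname{osc}_I(a)$. The choice $y=\min_{i\in I}a_i\in[0,1]$ gives $|\bar a_I-y|\le o$ and $Z_I(a)+y\le o$. So $h_I(a)\le2o^2+2\sigma$.

Let $y^*$ attain the minimum in (9) at $a$. In the $\ell_\infty$ norm, the mean is 1-Lipschitz and $Z_I$ is 3-Lipschitz. Using the same $y^*$ at $a+v$ gives
$$h_I(a+v)-h_I(a)\le\Big(2|\bar a_I-y^*|+6\big(Z_I(a)+y^*\big)_+\Big)\|v\|_\infty+10\|v\|_\infty^2.$$
The coefficient of $\|v\|_\infty$ is at most $8\sqrt{h_I(a)}\le12(o+\sqrt\sigma)$. This bounds the $\ell_1$ norm of every subgradient of $h_I$ at $a$.

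The gradient of $V_I$ has entries $2(a_i-\bar a_I)/|I|$ on $I$, so its $\ell_1$ norm is at most $2o$. Both functions depend only on the coordinates in $I$, so their subgradients are supported there. ∎

### A.3 Dyadic variances control the norm: Proof of Lemma 13

We use Burkholder's inequality (1988). If $r\ge2$ and a finite real martingale has initial value and successive differences $(\Delta_j)$, then
$$\Big\|\sum_j\Delta_j\Big\|_r\le(r-1)\Big\|\Big(\sum_j\Delta_j^2\Big)^{1/2}\Big\|_r.$$
With the triangle inequality in $L_{r/2}$, it gives
$$\Big\|\sum_j\Delta_j\Big\|_r^2\le(r-1)^2\sum_j\|\Delta_j\|_r^2.\tag{18}$$

Let $P_ka$ be the vector obtained by averaging $a$ over each block of $\mathcal D_k$, and let $P_0a=a$. Then $P_La,\dots,P_0a$ is a martingale under the uniform measure on $[n]$. By homogeneity, (18) also holds for counting measure.

Put $\Delta_k=P_{k-1}a-P_ka$ for $k\in[L]$. On each $I\in\mathcal D_k$, the function $\Delta_k^2$ is constant. Its value is the variance of the means of the two halves of $I$, which is at most $V_I(a)$. Since $r\ge2$,
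$$\|\Delta_k\|_r^2\le\Big(2^k\sum_{I\in\mathcal D_k}V_I(a)^{r/2}\Big)^{2/r}\le w_k\sum_{I\in\mathcal D_k}V_I(a).$$
The initial value satisfies $\|P_La\|_r^2=n^{2/r}\bar a_{[n]}^2\le\frac Wn\|a\|_2^2$. These bounds sum to at most $4Q(a)$. Since $(r-1)^2\le25$, (18) proves the lemma. ∎

## References

- K. Ball, E. Carlen and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Inventiones Mathematicae*, 1994.
- P. Bartlett, E. Hazan and A. Rakhlin. Adaptive online gradient descent. *NIPS*, 2007.
- J. Borwein, A. Guirao, P. Hájek and J. Vanderwerff. Uniformly convex functions on Banach spaces. *Proceedings of the AMS*, 2009.
- D. Burkholder. Sharp inequalities for martingales and stochastic integrals. *Astérisque* 157–158, 1988.
- Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.
- A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. *COLT*, 2018.
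- J. Diakonikolas and C. Guzmán. Complementary composite minimization, small gradients in general norms, and applications. *Mathematical Programming*, 2024. arXiv:2101.11041.
- J. Duchi, S. Shalev-Shwartz, Y. Singer and A. Tewari. Composite objective mirror descent. *COLT*, 2010.
- A. Dvoretzky. Some results on convex bodies and Banach spaces. *Proceedings of the International Symposium on Linear Spaces*, 1961.
- C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 2015.
- E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.
- E. Hazan and S. Kale. Beyond the regret minimization barrier: optimal algorithms for stochastic strongly-convex optimization. *JMLR*, 2014.
- A. Juditsky and Y. Nesterov. Primal-dual subgradient methods for minimizing uniformly convex functions. arXiv:1401.1792, 2014.
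- S. Kakade and S. Shalev-Shwartz. Mind the duality gap: logarithmic regret algorithms for online optimization. *NIPS*, 2008.
- H. B. McMahan. A survey of algorithms and analysis for adaptive online learning. *JMLR*, 2017.
- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- H. Rosenthal. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel Journal of Mathematics*, 1970.
- S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan. Stochastic convex optimization. *COLT*, 2009.
- S. Shalev-Shwartz and Y. Singer. Logarithmic regret algorithms for strongly convex repeated games. Technical report, Hebrew University, 2007.
- N. Srebro, K. Sridharan and A. Tewari. On the universality of online mirror descent. *NIPS*, 2011.
- K. Sridharan and A. Tewari. Convex games in Banach spaces. *COLT*, 2010.
- B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NIPS*, 2016.
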